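# Prior-Free Comparison of Information Structures for Zero-Sum Games: Values Characterize Borel Garbling for Two-Valued Measurements, and It Is $\mathbf\Sigma^1_2$-Complete for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogeboom-Burr and Yüksel extended the theorems of Blackwell and Pęski to standard Borel spaces, for a fixed prior and under absolute continuity. We drop both restrictions and ask whether an ordering of values under every prior yields Borel garblings that are valid in every state. It does if, in both structures, each player's measurement takes at most two values given the state. With three values it does not. Among pairs that are ordered under every prior, the existence of Borel garblings is then $\mathbf\Sigma^1_2$-complete. This holds even if one player is uninformed, the worse measurement is binary, and each value of the better measurement is compatible with at most three states. If countably many states per value are allowed, it is $\mathbf\Sigma^1_2$-hard even to distinguish exact garbling from a worst-case error above $1/2000$. Consequently, no family of Borel inequalities indexed by a standard Borel space of tests characterizes prior-free Borel garbling.

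## 1. Introduction

Comparison theorems turn a statement about performance into a statement about simulation. Blackwell [1] showed that a finite experiment is more useful than another in all decision problems exactly when the second can be obtained from it by adding noise. Pęski [13] found the counterpart for zero-sum games. In both theorems the garblings do not depend on which full-support prior is used.

Hogeboom-Burr and Yüksel [7] carried these results to standard Borel spaces, assuming compact measurement spaces and absolute continuity. They call their converse to Blackwell's theorem *partial*, in part because they fix a prior, so that the garbling works only in almost every state. This paper studies how far one can go toward a converse without a prior and without absolute continuity. The following example shows the basic obstruction.

**Example 1.1.** A state is a list of $n\in\{2,3\}$ subsets of $\mathbb N$ such that all but finitely many integers lie in exactly one entry. Under $Q$, the decision maker sees a uniformly chosen entry. Under $R$, she sees a coin with success probability $1/n$. A garbling of $Q$ into $R$ is a function $f:2^{\mathbb N}\to[0,1]$ that sums to $1$ along every list.

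The function $f_k(a)=1_{\{k\in a\}}$ does this for any given list once $k$ is large. By Lemma 3.3 below, every prior therefore admits an almost sure garbling.

However, no Borel $f$ works for all lists. The lists of length two make $f$ invariant under finite changes, so $f$ equals a constant $s$ on a comeager set. Generic partitions of $\mathbb N$ into two and three parts then give $2s=1=3s$. $\diamond$

One might hope to repair the converse by adding more tests, such as other losses, divergences or games. Our main result rules this out for every standard Borel family of Borel tests. We also show that three is the smallest number of measurement values at which the converse fails.

## 2. A review of prior results and contributions

### 2.1. Comparison under a fixed prior

Let $\mathbb X,\mathbb Y^1,\mathbb Y^2$ be standard Borel spaces, each $\mathbb Y^i$ having at least two points. A *structure* is a Borel stochastic kernel $Q$ from $\mathbb X$ to $\mathbb Y^1\times\mathbb Y^2$, with marginals $Q^1,Q^2$. A prior $\zeta$ turns it into a joint law $\zeta Q$.

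A game $G$ has compact metric action spaces and a bounded Borel cost $c(x,u^1,u^2)$, continuous in the actions for each $x$. Player 1 minimizes and Player 2 maximizes, using Borel randomized policies $\gamma^i$. Put
$$\operatorname{val}(G,\zeta Q)=\sup_{\gamma^2}\inf_{\gamma^1}E[c(x,u^1,u^2)].$$
This is the saddle-point value [7, Theorem 3.2], although we use only the formula. Write $\zeta R\lesssim\zeta Q$ if $\operatorname{val}(G,\zeta R)\le\operatorname{val}(G,\zeta Q)$ for all $G$.

A kernel $\kappa^i$ from $\mathbb Y^i$ to itself acts on a structure by garbling Player $i$'s measurement. The *garbling identity at $x$* is
$$\kappa^1R(\cdot|x)=\kappa^2Q(\cdot|x).\tag{2.1}$$

If (2.1) holds $\zeta$-almost surely, then $\zeta R\lesssim\zeta Q$. Indeed, the policies $(\gamma^1,\gamma^2\kappa^2)$ under $Q$ and $(\gamma^1\kappa^1,\gamma^2)$ under $R$ have the same expected cost. So $\gamma^2\kappa^2$ guarantees under $Q$ whatever $\gamma^2$ guarantees under $R$. We call this the *forward direction*.

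**Theorem 2.1** (Pęski [13]; see also [5, Theorem 1]). *Let $\mathbb X,\mathbb Y^1,\mathbb Y^2$ be finite and let $\zeta$ have full support. If $\operatorname{val}(G,\zeta R)\le\operatorname{val}(G,\zeta Q)$ for all games with finite action spaces, then some $\kappa^1,\kappa^2$ satisfy (2.1) for all $x$.*

The main theorem of [7] states that $\zeta R\lesssim\zeta Q$ implies (2.1) almost surely, provided that the $\mathbb Y^i$ are compact and both joint laws are absolutely continuous with respect to product measures.

### 2.2. Comparison without a prior

**Definition 2.2.** The pair $(Q,R)$ *admits Borel garblings* if some Borel kernels $\kappa^1,\kappa^2$ satisfy (2.1) for every $x$. Its *Borel deficiency* is
$$d(Q,R)=\inf_{\kappa^1,\kappa^2}\ \sup_{x}\ \sup_{B\text{ Borel}}\big|\kappa^1R(B|x)-\kappa^2Q(B|x)\big|.$$
A structure has *width at most $n$* if each $Q^i(\cdot|x)$ is carried by at most $n$ points, which may depend on $x$.

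Suppose that the $\mathbb Y^i$ are compact and that one product measure dominates all the laws $Q(\cdot|x)$ and $R(\cdot|x)$. Then the prior is easily removed from the theorem of [7]. Choose states $x_k$ whose pairs of laws are dense in total variation among all the pairs, and apply the theorem to a prior carried by the $x_k$ and charging each of them. Kernels contract total variation, so (2.1) extends to every $x$.

Without domination, Le Cam [11] obtains a randomization criterion by replacing kernels with more general positive operators. For kernels, individual obstructions are known. Blackwell [2] proved that no Borel function identifies limits in probability. Blackwell and Ramamoorthi [3] constructed a statistic that is sufficient under every prior but not classically sufficient. Such examples refute the Bayesian criterion, but leave open whether another criterion could replace it.

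### 2.3. Complexity of Borel problems

A set is $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set, and $\mathbf\Pi^1_2$ if its complement is $\mathbf\Sigma^1_2$. Some $\mathbf\Sigma^1_2$ subset of $2^{\mathbb N}$ is not $\mathbf\Pi^1_2$ [9, §37].

Todorčević and Vidnyánszky [15] proved that Borel 3-colorability is $\mathbf\Sigma^1_2$-complete, and Thornton [14] extended this to other finite constraint templates. The result closest to ours is due to Grebík and Vidnyánszky [6]: Borel solvability of linear equations over a finite field is $\mathbf\Sigma^1_2$-complete. Garbling is instead a convex problem over the reals, in which solutions can be averaged. That Borel solutions of such problems can fail to exist is known from fractional matchings; see the discussion in [12] of an example of Bernshteyn and Weilacher.

We borrow several ideas. The use of the Galvin–Prikry theorem and of dominating families comes from [15]. Enforcing an infinitary condition through Baire category is also the idea of the gadgets in [6]. Example 1.1 is a form of the classical fact that a Borel finitely additive probability on $\mathbb N$ is countably additive (see [4]). The clash between halves and thirds is that of Hausdorff's paradox. Our reduction encodes the witness of a $\mathbf\Sigma^1_2$ statement as a measure, so it is unaffected by averaging and tolerates a constant error.

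### 2.4. Contributions

(i) For structures of width at most two, ordering under all priors is equivalent to the existence of Borel garblings (Theorem 4.1).

(ii) At width three, the existence of Borel garblings is $\mathbf\Sigma^1_2$-complete. We prove this in a version with a constant gap, and in an exact version in which each value of the better measurement is compatible with at most three states (Theorem 4.4). Hence no $\mathbf\Pi^1_2$ criterion characterizes Borel garbling (Corollary 4.5).

## 3. Supporting results on Borel linear systems

We write $[\mathbb N]^{\mathbb N}$ for the infinite subsets of $\mathbb N=\{0,1,\dots\}$, identified with their increasing enumerations. For $z,z'\in\mathbb N^{\mathbb N}$, the notation $z=^*z'$ means that they differ in finitely many coordinates. We use the following results, for standard Borel spaces.

- **Separation** [9, 14.7]. Disjoint analytic sets are separated by a Borel set. Consequently, if $g,h$ are Borel maps and $h$ is constant on the fibers of $g$, then $h$ is $\sigma(g)$-measurable, and so $h=k\circ g$ with $k$ Borel.
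- **Category** [9, 8.47, 16.1]. A Borel $=^*$-invariant map on $\mathbb N^{\mathbb N}$ is constant on a comeager set. If $B\subseteq\mathbb W\times\mathbb N^{\mathbb N}$ is Borel, so is the set of $w$ whose section $B_w$ is comeager.
- **Selection** [9, 18.1, 18.10]. An analytic relation has a universally measurable selection on its domain. For a countable-to-one Borel map, there is a Borel $\mathbb N$-valued function that is injective on each fiber.
- **Galvin–Prikry** [9, 19.11]. A Borel map $[\mathbb N]^{\mathbb N}\to\{0,1\}$ is constant on the infinite subsets of some infinite set, which can be found inside any given infinite set.
- **Kalton–Roberts** [8, Theorem 4.1]. Let $m$ be a real function on an algebra of sets, with $m(\emptyset)=0$ and $|m(V\cup W)-m(V)-m(W)|\le\Delta$ for disjoint $V,W$. Then some finitely additive $\rho$ satisfies $|m-\rho|\le45\Delta$.

### 3.1. On equations in two unknowns

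The next proof uses the standard method of iterated separation.

**Lemma 3.1.** *Let $\Xi,\mathbb E$ be standard Borel spaces. Consider the equations*
$$\alpha_e v(\xi_e)+\beta_e v(\xi'_e)=\theta_e,\qquad e\in\mathbb E,$$
*where $\xi_e,\xi_e'\in\Xi$ and the real coefficients are Borel in $e$. If every finite subsystem has a $[0,1]$-valued solution, then the system has a Borel solution $v:\Xi\to[0,1]$.*

*Proof.* **Step (1).** By compactness there is a solution $v_0\in[0,1]^\Xi$, possibly nonmeasurable. Equations with $\alpha_e=\beta_e=0$ can be discarded. Every other equation is either a *pin* $v(\xi)=r$, or a *link* $v(\xi')=T(v(\xi))$ with $T$ an affine bijection of $\mathbb R$. We allow $\xi=\xi'$ in a link.

A *literal* is a pair $(\xi,J)$, where $J$ is an open or closed half-line. It stands for the statement $v(\xi)\in J$. Its negation is $\neg(\xi,J)=(\xi,\mathbb R\setminus J)$. Let $\to$ be the preorder generated by
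$$(\xi,J)\to(\xi,J')\ \text{ for }J\subseteq J',\qquad(\xi,J)\leftrightarrow(\xi',T(J))\ \text{ for each link}.$$
This relation is analytic, and $\lambda\to\lambda'$ implies $\neg\lambda'\to\neg\lambda$.

Let $A$ be the set of consequences of the literals expressing $0\le v\le1$ and of the two literals expressing each pin. It is analytic. All its members are true of $v_0$, so $A\cap\neg A=\emptyset$.

**Step (2).** If a set misses $\neg A$, so does its set of consequences, by contraposition. Start with $A$ and alternate two operations: enlarge to a Borel set that misses $\neg A$, and close under $\to$. The union of the resulting sequence is a Borel set $B\supseteq A$ that is closed under $\to$ and misses $\neg A$.

Put $\Lambda=B\setminus\neg B$. This set is Borel, contains $A$, is closed under $\to$, and is disjoint from $\neg\Lambda$.

**Step (3).** Let $I(\xi)=\bigcap\{\overline J:(\xi,J)\in\Lambda\}$. Any two of the half-lines $J$ meet, since otherwise $\Lambda$ would contain a literal and its negation. So $I(\xi)$ is a nonempty closed subinterval of $[0,1]$. Its left endpoint is $\sup\{q\in\mathbb Q:(\xi,[q,\infty))\in\Lambda\}$, which is Borel in $\xi$. The right endpoint is Borel in the same way.

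A pin gives $I(\xi)=\{r\}$, and a link gives $I(\xi')=T(I(\xi))$. Affine maps preserve midpoints, so the midpoint of $I(\xi)$ is a Borel solution. $\square$

### 3.2. On invariant maps and almost sure solutions

Let $\mathbb P=[\mathbb N]^{\mathbb N}\times\mathbb N^{\mathbb N}$. Write $(\sigma,z)\sim(\sigma',z')$ if the sets $\sigma,\sigma'$ have finite symmetric difference and $z=^*z'$. Each class is enumerated by a fixed countable family of Borel maps. Hence the supremum of a bounded Borel function over a class is Borel.

**Lemma 3.2.** *Let $\Phi$ be a $\sim$-invariant Borel map from $\mathbb P$ to a standard Borel space. There are a value $g$ and an infinite $H\subseteq\mathbb N$ such that $\{z:\Phi(\sigma,z)=g\}$ is comeager for every infinite $\sigma\subseteq H$.*

*Proof.* We may assume that $\Phi$ takes values in $2^{\mathbb N}$. By the category results, $\Phi(\sigma,\cdot)$ equals a constant $\Psi(\sigma)$ on a comeager set, and $\Psi$ is Borel. It is invariant under finite changes of $\sigma$.

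By Galvin–Prikry, choose $H_0\supseteq H_1\supseteq\cdots$ such that the $k$th bit of $\Psi$ is constant on the infinite subsets of $H_k$. Take an infinite $H$ with every $H\setminus H_k$ finite. For infinite $\sigma\subseteq H$, we have $\Psi(\sigma)=\Psi(\sigma\cap H_k)$ for all $k$. Thus $\Psi(\sigma)$ does not depend on $\sigma$. $\square$

**Lemma 3.3.** *Let $P$ be a Borel kernel from $\mathbb X$ to $\mathbb Y$. Suppose that Borel functions $f_k:\mathbb Y\to[0,1]$ satisfy $\int f_k\,dP(\cdot|x)\to b(x)$ for every $x$. Then, for each prior $\zeta$, some Borel $f:\mathbb Y\to[0,1]$ satisfies $\int f\,dP(\cdot|x)=b(x)$ for $\zeta$-almost every $x$.*

*Proof.* Let $\lambda=\int P(\cdot|x)\zeta(dx)$. By weak compactness in $L^2(\lambda)$ and Mazur's lemma, there are $g_k\in\operatorname{conv}\{f_l:l\ge k\}$ that converge $\lambda$-almost everywhere to a Borel $f$. The exceptional set is $P(\cdot|x)$-null for $\zeta$-almost every $x$. Dominated convergence completes the proof. $\square$

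### 3.3. On encoding a $\mathbf\Sigma^1_2$ set by compact sets

Let $\Omega=2^{\mathbb N}\times(\mathbb N\cup\{\infty\})$, a compact zero-dimensional metrizable space. Let $\mathcal C$ be its countable algebra of clopen sets, and put $\omega_k=(000\cdots,k)$.

**Lemma 3.4.** *For each $\mathbf\Sigma^1_2$ set $S\subseteq2^{\mathbb N}$ there are compact sets $K_{t,\sigma}\subseteq\Omega$, for $t\in2^{\mathbb N}$ and $\sigma\in[\mathbb N]^{\mathbb N}$, with the following properties.*

*(a) The set $\Omega\setminus K_{t,\sigma}$ is a disjoint union of sets $V^{t,\sigma}_k\in\mathcal C$, $k\in\mathbb N$, that are Borel functions of $(t,\sigma)$.*

*(b) Each $K_{t,\sigma}$ contains only finitely many $\omega_k$.*

*(c) If $t\in S$, some point of $\Omega$ lies in no $K_{t,\sigma}$.*

*(d) If $t\notin S$, then for every finite Borel measure $\lambda$ on $\Omega$, every infinite $H\subseteq\mathbb N$ and every $\eta>0$, some infinite $\sigma\subseteq H$ has $\lambda(\Omega\setminus K_{t,\sigma})\le\eta$.*

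*Proof.* There is a closed set $F\subseteq2^{\mathbb N}\times2^{\mathbb N}\times\mathbb N^{\mathbb N}$ such that
$$t\in S\iff\exists a\ \forall\tau\ \ (t,a,\tau)\notin F.$$
With $\tau\le\sigma$ meaning pointwise inequality, put
$$K_{t,\sigma}=\{(a,k):k\le\sigma(0)\}\ \cup\ \{(a,\infty):(t,a,\tau)\in F\text{ for some }\tau\le\sigma\}.$$
This set is compact and increases with $\sigma$ in the pointwise order. Properties (b) and (c) are immediate.

If $\sigma_l\to\sigma$ and $\tau_l\le\sigma_l$, then a subsequence of $(\tau_l)$ converges to some $\tau\le\sigma$. It follows that $\{(t,\sigma):V\cap K_{t,\sigma}\ne\emptyset\}$ is closed for each $V\in\mathcal C$. Enumerate $\mathcal C$, replace the sets that meet $K_{t,\sigma}$ by $\emptyset$, and remove from each set all the earlier ones. This gives (a).

If $t\notin S$, select a universally measurable $\tau(a)$ with $(t,a,\tau(a))\in F$ for all $a$. The image under $(a,\infty)\mapsto\tau(a)$ of the restriction of $\lambda$ to $2^{\mathbb N}\times\{\infty\}$ is tight. All but $\eta/2$ of its mass is therefore pointwise bounded by one sequence. Choose $\sigma\subseteq H$ above that sequence, with $\sigma(0)$ so large that $\lambda\{(a,k):\sigma(0)<k<\infty\}\le\eta/2$. This gives (d). $\square$

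## 4. Prior-free comparison of information structures

### 4.1. Two measurement values

**Theorem 4.1.** *Let $Q$ and $R$ have width at most two. The following are equivalent.*

*(i) $\zeta R\lesssim\zeta Q$ for every prior $\zeta$.*

*(ii) $\operatorname{val}(G,\zeta R)\le\operatorname{val}(G,\zeta Q)$ for every finitely supported $\zeta$ and every game with finite action spaces.*

*(iii) $(Q,R)$ admits Borel garblings.*

*Proof.* The forward direction gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Assume (ii).

**Step (1).** Choose, as Borel functions of $x$, pairs of distinct points $(a_0,a_1)$, $(c_0,c_1)$, $(b_0,b_1)$, $(d_0,d_1)$ carrying $R^1,R^2,Q^1,Q^2$, respectively. The point with index $0$ is to have positive mass; the other may be null. Put
$$r_{jk}=R(a_j,c_k|x),\qquad q_{jk}=Q(b_j,d_k|x),$$
and denote marginal sums by a dot. Introduce four unknowns $v_0,v_1,w_0,w_1\in[0,1]$ for each $x$. They describe the candidates
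$$\kappa^1(\cdot|a_j)=(1-v_j)\delta_{b_0}+v_j\delta_{b_1},\qquad\kappa^2(\cdot|d_k)=(1-w_k)\delta_{c_0}+w_k\delta_{c_1}.\tag{4.1}$$

Both sides of (2.1) are then laws on $\{b_0,b_1\}\times\{c_0,c_1\}$. Such a law is determined by the means and the covariance of the indicators of $b_1$ and $c_1$. Equality of the means reads
$$r_{0\cdot}v_0+r_{1\cdot}v_1=q_{1\cdot},\qquad q_{\cdot0}w_0+q_{\cdot1}w_1=r_{\cdot1}.\tag{4.2}$$
Put $\Delta_R=r_{11}-r_{1\cdot}r_{\cdot1}$ and $\Delta_Q=q_{11}-q_{1\cdot}q_{\cdot1}$. Equality of the covariances reads $\Delta_R(v_1-v_0)=\Delta_Q(w_1-w_0)$. Given (4.2), this is equivalent to
$$\frac{\Delta_R}{r_{0\cdot}}(v_1-q_{1\cdot})=\frac{\Delta_Q}{q_{\cdot0}}(w_1-r_{\cdot1}).\tag{4.3}$$
Each equation in (4.2) and (4.3) has at most two unknowns.

**Step (2).** Suppose that $a_j(x)=a_{j'}(x')$, and that this point has positive mass under both $R^1(\cdot|x)$ and $R^1(\cdot|x')$. We require the two candidates in (4.1) to coincide. Evaluating them at $b_0(x),b_1(x),b_0(x'),b_1(x')$ gives four affine equations in $v_j(x)$ and $v_{j'}(x')$. Impose the analogous equations for Player 2. Together with (4.2) and (4.3), these form a system of the kind in Lemma 3.1.

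**Step (3).** A finite subsystem involves finitely many states. Theorem 2.1, applied to the uniform prior on these states, gives kernels satisfying (2.1) at each of them. Taking marginals in (2.1) shows that these kernels have the form (4.1) at all points of positive mass. So they solve the subsystem, with arbitrary values for the unknowns attached to null points.

Lemma 3.1 now gives a Borel solution of the whole system. On the Borel set $\{(x,j):r_{j\cdot}(x)>0\}$, the first measure in (4.1) is a Borel function of $(x,j)$. By Step (2), it depends only on $a_j(x)$. By separation, it is the value at $a_j(x)$ of a Borel kernel $\kappa^1$. The same argument gives $\kappa^2$, and Step (1) gives (2.1) for every $x$. $\square$

### 4.2. Three measurement values

A *list system* assigns to each state $x$, in a Borel way, a list $y_1(x),\dots,y_{n(x)}(x)$ of points of a standard Borel space $\mathbb Y$, where $n(x)\in\{2,3\}$. It defines a pair $(Q,R)$ with $\mathbb Y^2=\mathbb Y\sqcup\{0,1\}$ as follows.

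- Player 1 observes the same constant in both structures.
- Under $Q$, Player 2 observes a uniformly chosen entry of the list.
- Under $R$, Player 2 observes $1$ with probability $1/n(x)$, and $0$ otherwise.

The *equation of $x$*, for an unknown $f:\mathbb Y\to[0,1]$, is
$$\sum_{j=1}^{n(x)}f(y_j(x))=1.\tag{4.4}$$
Let $e(f)$ be the supremum over $x$ of the absolute error in (4.4).

Given $f$, let $\kappa^1$ be the identity and let $\kappa^2(\cdot|y)=f(y)\delta_1+(1-f(y))\delta_0$. Then (2.1) holds wherever (4.4) does. Conversely, given any kernels, put $f(y)=\kappa^2(\{1\}|y)$ and evaluate both sides of (2.1) on $\mathbb Y^1\times\{1\}$. It follows that $(Q,R)$ admits Borel garblings exactly when (4.4) has a Borel solution, and that
$$d(Q,R)\ge\tfrac13\inf_{f\text{ Borel}}e(f).\tag{4.5}$$

**The construction.** Fix a $\mathbf\Sigma^1_2$ set $S$ and the sets of Lemma 3.4. Choose permutations $\pi_0,\dots,\pi_3$ of $\mathbb N$ such that

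- for $j=0,1,2$, the number $\pi_j(m)$ is even exactly when $m\equiv j\pmod 3$;
- the number $\pi_3(m)$ is even exactly when $m$ is odd.

Acting on each coordinate, they are homeomorphisms of $\mathbb N^{\mathbb N}$.

Let $\mathbb Y=\mathbb P\times(\mathcal C\sqcup\{*\})$. For a given $t$, each measurement *names* a subset of $\Omega$:
$$D_t(\sigma,z,V)=V,\qquad D_t(\sigma,z,*)=\bigcup\{V_k^{t,\sigma}:z_k\text{ is even}\}.$$
The state space is the disjoint union of four Borel sets, with the following lists.

**(S1)** The state is $(p,W_1,W_2,W_3)$, where $p\in\mathbb P$ and the $W_j\in\mathcal C$ partition $\Omega$, empty parts being allowed. Its list is $(p,W_1),(p,W_2),(p,W_3)$.

**(S2)** The state is $(p,p',V)$, where $p\sim p'$ and $V\in\mathcal C$. Its list is $(p,V),(p',\Omega\setminus V)$.

**(S3)** The state is $(\sigma,z)\in\mathbb P$. Its list is $(\sigma,\pi_0z,*),(\sigma,\pi_1z,*),(\sigma,\pi_2z,*)$.

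**(S4)** The state is $(\sigma,z,z')$, where $z=^*z'$ and $z'_k$ is even whenever $z_k$ is even. Its list is $(\sigma,z,*),(\sigma,z,V),(\sigma,\pi_3z',*)$, where
$$V=\bigcup\{V_k^{t,\sigma}:z_k\text{ is odd and }z'_k\text{ is even}\}.$$
This union is finite, so $V\in\mathcal C$.

The state space and $n(x)$ do not depend on $t$, and the lists are Borel in $(t,x)$. The classes of $\sim$ and the algebra $\mathcal C$ are countable, and the $\pi_j$ are bijections. So, for each $t$, every measurement occurs in only countably many lists.

**Lemma 4.2.** *For every $t$ there are Borel functions $f_k:\mathbb Y\to[0,1]$ such that each equation (4.4) holds for all large $k$. If $t\in S$, the system has a Borel solution.*

*Proof.* The sets named in a list partition $\Omega$ in cases (S1) and (S2). They partition $\Omega\setminus K_{t,\sigma}$ in cases (S3) and (S4). So the Borel function $y\mapsto1_{\{\omega\in D_t(y)\}}$ satisfies all equations, except those of types (S3) and (S4) with $\omega\in K_{t,\sigma}$. For the first claim take $\omega=\omega_k$ and use Lemma 3.4(b). For the second take the point from Lemma 3.4(c). $\square$

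**Lemma 4.3.** *If $t\notin S$, then $e(f)\ge1/587$ for every Borel $f:\mathbb Y\to[0,1]$.*

*Proof.* Write $\varepsilon=e(f)$ and fix $\eta>0$.

**Step (1): each $p$ determines a measure.** Compare the equation of type (S1) for the partition $(\emptyset,\emptyset,\Omega)$ with the equation of type (S2) for $(p,p,\emptyset)$. This gives
$$f(p,\emptyset)\le2\varepsilon.\tag{4.6}$$
For disjoint $V,W\in\mathcal C$, let $U=\Omega\setminus(V\cup W)$ and compare the partitions $(V,W,U)$ and $(V\cup W,\emptyset,U)$. This shows that $m_p(V)=f(p,V)-f(p,\emptyset)$ is additive up to $2\varepsilon$.

By Kalton–Roberts and (4.6), some finitely additive $\rho_p$ on $\mathcal C$ satisfies
$$|f(p,V)-\rho_p(V)|\le92\varepsilon\quad\text{for all }V\in\mathcal C.$$
A bounded additive function on the clopen sets of $\Omega$ extends to a finite signed Borel measure. We use the same symbol for the extension.

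**Step (2): one measure serves a dominating family of $\sigma$.** For $p\sim p'$, the equations of type (S2) for $(p,p',V)$ and $(p',p',V)$ give $|f(p,V)-f(p',V)|\le2\varepsilon$. Define
$$\Phi(p)=\Big(\sup_{p'\sim p}f(p',V)\Big)_{V\in\mathcal C}.$$
This map is Borel and invariant, and $\Phi(p)_V-2\varepsilon\le f(p,V)\le\Phi(p)_V$.

Take $g$ and $H$ from Lemma 3.2. Fix $p_0$ with $\Phi(p_0)=g$, and put $\rho=\rho_{p_0}$. Whenever $\Phi(p)=g$, we have
$$f(p,V)\le g_V\le f(p_0,V)+2\varepsilon\le\rho(V)+94\varepsilon.$$

**Step (3): choose $\sigma$.** By Lemma 3.4(d), fix an infinite $\sigma\subseteq H$ with $|\rho|(\Omega\setminus K_{t,\sigma})\le\eta$. The set $Z=\{z:\Phi(\sigma,z)=g\}$ is comeager and $=^*$-invariant. By Step (2),
$$0\le f(\sigma,z,V)\le94\varepsilon+\eta\quad\text{if }z\in Z,\ V\in\mathcal C,\ V\cap K_{t,\sigma}=\emptyset.\tag{4.7}$$

**Step (4): the function $\psi(z)=f(\sigma,z,*)$ is generically almost constant.** Let $z=^*z'$ belong to $Z$. Define $z''_k=z_k$ where $z_k=z'_k$, and $z''_k=0$ elsewhere. Both $(\sigma,z,z'')$ and $(\sigma,z',z'')$ are states of type (S4), and their lists have the same last entry. Subtracting their equations and using (4.7) gives
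$$|\psi(z)-\psi(z')|\le\beta:=96\varepsilon+\eta.$$
The function $z\mapsto\sup_{z'=^*z}\psi(z')$ is Borel and invariant, so it equals a constant $s$ on a comeager set. Hence $s-\beta\le\psi\le s$ on a comeager set $Z'\subseteq Z$.

**Step (5): halves against thirds.** Since the $\pi_j$ are homeomorphisms, there is a $z$ such that $z,\pi_0z,\dots,\pi_3z$ all lie in $Z'$. The equation of type (S3) for $(\sigma,z)$ gives
$$3(s-\beta)\le1+\varepsilon.$$
The list of type (S4) for $(\sigma,z,z)$ has middle entry $(\sigma,z,\emptyset)$. Its equation and (4.6) give
$$1-\varepsilon\le2s+2\varepsilon.$$
Therefore
$$\frac{1-3\varepsilon}{2}\le s\le\frac{1+\varepsilon}{3}+96\varepsilon+\eta,$$
that is, $1\le587\varepsilon+6\eta$. Let $\eta\to0$. $\square$

We can now state the main theorem.

**Theorem 4.4.** *Let $S\subseteq2^{\mathbb N}$ be $\mathbf\Sigma^1_2$. There are two Borel families of list systems, with associated pairs $(Q_t,R)$ and $(Q'_t,R')$, $t\in2^{\mathbb N}$, that have the following properties.*

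*(a) For every $t$ and every prior $\zeta$, each pair admits garblings valid $\zeta$-almost surely. In particular, $\zeta R\lesssim\zeta Q_t$ and $\zeta R'\lesssim\zeta Q'_t$.*

*(b) In the first family, each measurement occurs in countably many lists. If $t\in S$, then $(Q_t,R)$ admits Borel garblings. If $t\notin S$, then $d(Q_t,R)>1/2000$.*

*(c) In the second family, each measurement occurs in at most three lists. The pair $(Q'_t,R')$ admits Borel garblings if and only if $t\in S$.*

*Conversely, for every Borel family of list systems, the set of $t$ for which Borel garblings exist is $\mathbf\Sigma^1_2$.*

*Proof.* **Step (1).** The first family is the one constructed above. Part (a) for it follows from Lemmas 4.2 and 3.3 and the forward direction. Part (b) follows from Lemmas 4.2 and 4.3 and inequality (4.5), since $3\cdot587<2000$.

**Step (2).** For the second family we give each occurrence of a measurement its own copy. The Borel map $(t,x,j)\mapsto(t,y_j^t(x))$ is countable-to-one. Choose a Borel $N(t,x,j)\in\mathbb N$ that is injective on its fibers.

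The new measurement space is $\mathbb Y\times\mathbb N$. An old state $x$ receives the list with entries $(y_j^t(x),2N(t,x,j))$. For each $(y,m)\in\mathbb Y\times\mathbb N$, add a new state with list $(y,m),(y,m+1)$. Each measurement now occurs in at most one old list and two new lists.

The new equations say precisely that the unknown has the form
$$f'(y,2m)=f(y),\qquad f'(y,2m+1)=1-f(y).$$
For such $f'$, the equation of an old state is its original equation for $f$. Thus Borel solutions of the two systems correspond, which proves (c). The functions $f_k$ of Lemma 4.2 lift in the same way, so Lemma 3.3 again proves (a).

**Step (3).** A Borel $f$ is determined by the Borel set $\{(y,q)\in\mathbb Y\times\mathbb Q:f(y)>q\}$. Borel sets have codes in a coanalytic set, and on valid codes both membership and nonmembership are coanalytic [9, 35.5]. The statement that a code is valid and defines a solution of (4.4) for every $x$ is therefore coanalytic in the code and $t$. Quantifying existentially over the code gives a $\mathbf\Sigma^1_2$ set. $\square$

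Call a property of pairs $(Q,R)$ a *$\mathbf\Pi^1_2$ criterion* if, along every Borel family of pairs, the set of parameters satisfying it is $\mathbf\Pi^1_2$. This includes every condition of the form
$$\phi(R,\theta)\le\phi(Q,\theta)\quad\text{for all }\theta\in\Theta,$$
where $\Theta$ is a standard Borel space of tests and $\phi$ is jointly Borel along Borel families. It also includes every Borel condition preceded by quantifiers $\forall\theta\,\exists\theta'$ over standard Borel spaces.

**Corollary 4.5.** *No $\mathbf\Pi^1_2$ criterion characterizes the existence of Borel garblings, even for list systems in which each measurement occurs in at most three lists. Moreover, every $\mathbf\Pi^1_2$ criterion either rejects a list system that admits Borel garblings, or accepts one whose Borel deficiency exceeds $1/2000$.*

*Proof.* Apply Theorem 4.4 to a set $S$ that is $\mathbf\Sigma^1_2$ but not $\mathbf\Pi^1_2$. In each family, the set of parameters accepted by the criterion differs from $S$. Use part (c) for the first assertion and part (b) for the second. $\square$

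### 4.3. Discussion

The threshold between Theorems 4.1 and 4.4 is exact. In a list system, only one player in one structure ever has three possible measurement values. Since the other player is uninformed, Theorem 4.4 applies equally to Blackwell's single-agent comparison.

Compactness of the measurement spaces does not help, because the examples can be transported to $[0,1]$ by Borel isomorphisms. Nor do they conflict with the fixed-prior conclusion of [7], which they satisfy for every prior. What fails is the passage from these garblings to a single one.

Part (c) also has a combinatorial reading, with states as vertices and measurements as edges. Among Borel hypergraphs with degrees and edge sizes at most three, having a Borel fractional perfect matching is $\mathbf\Sigma^1_2$-complete. This is a counterpart over $[0,1]$ of the finite-field theorem of [6].

Corollary 4.5 has two limits. It does not cover criteria that ask for one Borel policy performing well in all states simultaneously, since these have the same logical form as garbling itself. It also does not cover dualities indexed by finitely additive measures, such as the testing duality of Larsson, Ramdas and Ruf [10]. It does show that, in any dual description of the Borel deficiency, the certificates cannot form a standard Borel family of Borel tests.

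We have not optimized the constant $1/2000$, and we do not prove a gap in the setting of part (c). We also leave open the complexity when each measurement occurs in at most two lists.

## 5. Conclusion

For structures of width at most two, the garbling characterization of the zero-sum order needs neither a fixed prior nor absolute continuity. At width three, one can have almost sure garblings for every prior while the existence of a single pair of Borel garblings is a $\mathbf\Sigma^1_2$-complete question. A prior-free converse at that width therefore cannot be recovered by adding a standard Borel family of Borel tests.
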